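# Exact Approximation Thresholds for Agnostic Gaussian Regression: A Transport Formula for Proper and Improper Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient algorithms for regression with adversarial labels lose a multiplicative factor over the best model in the class. Even for a single ReLU with Gaussian inputs, the trade-off between this factor and the sample exponent was known only up to constants. We determine the optimal factor for every Gaussian single-index and multi-index model. With $\tilde O(d^{k/2})$ samples it equals $1/(1-\theta_k)$, where $\theta_k$ comes from a transport problem in fixed dimension. Statistical query algorithms cannot improve on it below $d^{(k+1)/2-o(1)}$ samples. We then solve the transport problem, in closed form for even quartic links at $k=3$ and asymptotically for the ReLU. For a unit-norm ReLU, the factor $1+\eta$ has sample exponent $(\kappa+o(1))/\sqrt\eta$, with $\kappa=\pi^2/\sqrt{720(\pi-1)}$. If the output must itself be a unit-norm ReLU, the exponent rises to $(\kappa+o(1))/\eta$.

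## 1 Introduction

Index models predict a label from a few linear projections of the input. They are a standard setting for studying how hidden features are learned in high dimension. When no model in the class fits the labels, one asks for a predictor with squared loss at most $C\cdot\mathrm{OPT}+\varepsilon$, where OPT is the best loss in the class. For the ReLU, there is strong evidence that no fixed polynomial budget allows $C=1$ [6, 7].

This leaves a basic question: **what is the smallest factor $C$ that a given polynomial budget can buy?** We answer it in the usual sense for this literature, by matching polynomial-time algorithms with statistical query (SQ) lower bounds.

**Related works.** Wang et al. [17] gave a proper learner for general single-index links, with an unspecified constant factor. Diakonikolas et al. [3] gave an approximation scheme for the ReLU. A recent preprint [18] gives a proper scheme for ReLU networks with bounded weights and arbitrary biases, and determines the order of the query precision.

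The general SQ lower bounds of [6] use two-valued labels, and the authors point out the absence of a matching algorithm for real-valued classes. The closest work is that of Diakonikolas, Iakovidis, Kane and Ren [4], building on [5]. They show that conditional moments of degree $m$ govern learnability, with bounds $d^{O(m)}$ and $d^{\Omega(m)}$. We use their notion of conditional moment matching and their strategy of growing a subspace. These works do not identify the optimal factor at a given sample exponent, or the labels that force it.

**Outline and contributions.**

- **An exact threshold.** Section 2.2 expresses the optimal factor through the cost of transporting clean labels to labels that reveal no low-degree information. The formula covers every square-integrable link and makes no assumption on the labels.
- **Solutions of the transport problem.** Section 2.3 gives the sharp constant for the ReLU, leaky ReLU and absolute value. For even links and $k\in\{2,3\}$, it reduces the case where nothing has been revealed to ordinary optimal transport (OT).
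- **The price of properness.** Proper and improper learners have different thresholds. For the unit-norm ReLU, their sample exponents differ quadratically.
- **An algorithm.** Section 3 describes the learner. For single-index links with a square-integrable derivative, its dependence on $1/\varepsilon$ is polylogarithmic.

**Notation.** We write $\gamma_d$ for the standard Gaussian measure, $\varphi$ for the density of $\gamma_1$, and $\mathrm{he}_j$ for the orthonormal Hermite polynomials. The symmetric Hermite tensor $H_j$ satisfies $\langle H_j(x),u^{\otimes j}\rangle=\mathrm{he}_j(u\cdot x)$ for unit $u$, and $\mathbb E\langle H_j(x),T\rangle^2\le\|T\|_F^2$ for every tensor $T$. The symbol $\|\cdot\|$ denotes the $L^2$, Euclidean or operator norm. A *frame* is an $r\times d$ matrix with orthonormal rows, and $P_E$ is the orthogonal projection onto $E$.

## 2 A transport framework for agnostic regression

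Fix a nonconstant link $\sigma\in L^2(\gamma_r)$. We observe independent copies of $(x,y)$, with $x\sim\gamma_d$ and $y\in\mathbb R$ arbitrary. For a frame $W$, put $\sigma_W(x)=\sigma(Wx)$, and let
$$L(h)=\mathbb E(y-h(x))^2,\qquad \mathrm{OPT}=\min_W L(\sigma_W).$$
A *$(C,\varepsilon)$-learner* returns $h$ with $L(h)\le C\cdot\mathrm{OPT}+\varepsilon$, with probability at least $2/3$. It is *proper* if $h=\sigma_W$ for some frame $W$. For $r=1$, the proper problem is that of [17].

We let $d\to\infty$ with the other parameters fixed. Algorithms use real arithmetic and can evaluate $\sigma$ and its Gaussian averages.

### 2.1 Existing results for index models

**Statistical queries.** Given $\psi(x,y)\in[0,1]$ with mean $p$, the oracle $\mathrm{VSTAT}(n)$ returns $p$ up to an error $\max\{1/n,\sqrt{p(1-p)/n}\}$. The parameter $n$ plays the role of the sample size [10].

**Clean and adversarial labels.** For $r=1$, the *generative exponent* $k^\star$ is the least $j\ge1$ such that $\mathbb E[\mathrm{he}_j(Z)\mid\sigma(Z)]\ne0$, where $Z\sim\gamma_1$. With clean labels, the sample exponent is $\max\{1,k^\star/2\}$ [1]. With adversarial labels, [17] obtains a constant factor from $\tilde O(d^{\lceil j^\star/2\rceil}+d/\varepsilon)$ samples. Here $j^\star\ge k^\star$ is the least positive degree of a nonzero Hermite coefficient of $\sigma$.

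### 2.2 Transport to blind labels: the exact ratio

Let $S,Z\sim\gamma_r$ be independent. They represent the directions a learner has found and those still hidden. For a matrix $0\preceq\Gamma\preceq I$, define
$$f_\Gamma=\sigma\big((I-\Gamma)^{1/2}S+\Gamma^{1/2}Z\big),\quad m_\Gamma=\mathbb E[f_\Gamma\mid S],\quad D_\Gamma=f_\Gamma-m_\Gamma,\quad V(\Gamma)=\|D_\Gamma\|^2 .$$

**Definition 1 (Blind labels).** A real random variable $Y$, coupled with $(S,Z)$, is *$k$-blind* if $\mathbb E[p(Z)\mid S,Y]=\mathbb E\,p(Z)$ for every polynomial $p$ of degree at most $k$. The cost of transporting $f_\Gamma$ to a blind label is
$$\mathcal T_k(\Gamma)=\inf\{\mathbb E(Y-f_\Gamma)^2:\ Y\text{ is }k\text{-blind}\}.$$

If $Y$ is blind, so is every function of $(S,Y)$. The closest such function to $f_\Gamma$ is $\mathbb E[f_\Gamma\mid S,Y]$. Hence
$$R_k(\Gamma):=V(\Gamma)-\mathcal T_k(\Gamma)=\sup_{Y\ k\text{-blind}}\big\|\mathbb E[D_\Gamma\mid S,Y]\big\|^2. \tag{1}$$
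We set
$$\theta_k=\sup_{\Gamma:\,V(\Gamma)>0}\frac{R_k(\Gamma)}{V(\Gamma)},\qquad \theta_k^\circ=\frac{R_k(I)}{V(I)},$$
and use the convention $1/0=\infty$.

**Theorem 1.** *Let $k\ge2$.*

*(a) If $C>1/(1-\theta_k)$, then for every $\varepsilon>0$ there is a polynomial-time $(C,\varepsilon)$-learner using $\tilde O(d^{k/2})$ samples. If $C>1/(1-\sqrt{\theta_k})$, it can be made proper.*

*(b) If $1\le C<1/(1-\theta_k)$, there is $\varepsilon>0$ with the following property. For every $\delta>0$ there is $c>0$ such that, for large $d$, no algorithm making $2^{d^c}$ queries to $\mathrm{VSTAT}(d^{(k+1)/2-\delta})$ is a $(C,\varepsilon)$-learner. For proper learners, this also holds when $1\le C<1/(1-\sqrt{\theta_k^\circ})$.*

*(c) If $r=1$ and $\sigma$ has a weak derivative in $L^2(\gamma_1)$, then (a) holds with $\tilde O(d^{k/2})+O(d\log^2(1/\varepsilon))$ samples and time $\mathrm{poly}(d,\log(1/\varepsilon))$. The constants do not depend on $\varepsilon$.*

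The proof is in Appendix A. The optimal factor is therefore $\sup_\Gamma V(\Gamma)/\mathcal T_k(\Gamma)$. The optimal proper factor is $1/(1-\sqrt{\theta_k})$ whenever $\theta_k=\theta_k^\circ$.

### 2.3 New results for specific links

We now take $r=1$ and solve the transport problem. The proofs are in Appendices B and C.

**Theorem 2 (One kink).** *Let $\sigma(z)=az_++bz$ with $a\ne0$. As $k\to\infty$, both $\theta_k$ and $\theta_k^\circ$ equal*
$$(1+o(1))\,\frac{\pi^3a^2}{360\operatorname{Var}\sigma(Z)}\cdot\frac1{k^2}.$$

For the ReLU, $\operatorname{Var}\sigma(Z)=(\pi-1)/(2\pi)$. Thus $\theta_k\sim\theta_k^\circ\sim(2\kappa/k)^2$, where
$$\kappa=\frac{\pi^2}{\sqrt{720(\pi-1)}}=0.2513\ldots$$
Solving for $k/2$ in Theorem 1 gives the following.

**Corollary 1.** *Consider $(1+\eta,\varepsilon)$-learning of a unit-norm ReLU, with $\varepsilon$ small enough in terms of $\eta$. As $\eta\to0$, the sample upper bound and the SQ lower bound both take the form*
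$$d^{(\kappa+o(1))/\sqrt\eta}\ \text{ for improper learners},\qquad d^{(\kappa+o(1))/\eta}\ \text{ for proper learners}.$$

For even links and $k\le3$, only one moment constraint is active. We can then use the Jordan decomposition and gluing reduction that Divol and Gaucher [9] and Generali Lince et al. [12] developed for fair regression. Let $\chi$ be the law of $Z^2$, and let $\mu^\pm$ be the positive and negative parts of $(u-1)\chi(du)$. They have equal mass.

**Proposition 1 (Even links).** *Let $\sigma(z)=\tau(z^2)$ and $k\in\{2,3\}$. Then*
$$\mathcal T_k(1)=\inf_{\pi}\int\frac{(\tau(a)-\tau(b))^2}{a-b}\,d\pi(a,b),$$
*where $\pi$ ranges over couplings of $\mu^+$ and $\mu^-$. If $\tau$ is $C^1$ on $(0,\infty)$ and strictly convex or strictly concave, then*
$$\theta_k^\circ=\frac{\operatorname{Var}\,\mathbb E[\sigma(Z)\mid Z^2e^{-Z^2}]}{\operatorname{Var}\sigma(Z)}.$$
*If $\sigma$ is an even polynomial of degree four, then $\theta_3=\theta_3^\circ$.*

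For even quartic links, this determines both the proper and the improper threshold at every sample exponent in $(3/2,2)$. The function $z^2e^{-z^2}$ appears in [1] as a link of generative exponent four. Here it generates the worst-case noise for other links.

We can also say when the threshold is finite.

**Proposition 2.** *If $\sigma'\in L^2(\gamma_1)$, then $\theta_k<1$ if and only if $k\ge k^\star$.*

### 2.4 The shape of the worst-case noise

**Periodic labels.** For the ReLU, an asymptotically optimal adversary reports a function of $Z$ modulo a period close to $2\pi/\sqrt{2k}$. The function is an affine image of the second Bernoulli polynomial. Many label values are needed. By inequality (7) below, a two-valued label attains asymptotically at most a fraction $\frac54\max_\alpha\alpha(1-\alpha)(1+\alpha)^2<0.78$ of $R_k(1)$.

**Averaging and guessing.** An improper learner can average over the directions it has not found. A proper learner must choose them, and a wrong choice adds $V(\Gamma)$ to its loss. This is the source of the square root in Theorem 1.

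## 3 Algorithmic implementation

The algorithm uses a finite set $\Psi$ of test functions and a number $\delta\in(0,1]$, both supplied by Lemma 1. Put $\xi=\delta^2/20$. All nets have a sufficiently small constant mesh.

**Growing a subspace.** Start from any $r$-dimensional subspace $E_0$ and run $\lceil r/\xi\rceil+1$ rounds. In round $i$, consider each $A$ in a net of the frames with rows in $E_i$, each $\psi\in\Psi$ and each $1\le j\le k$.

1. View $T=\mathbb E[\psi(Ax,y)H_j(x)]$ as a $d\times d^{j-1}$ matrix.
2. Form empirical versions $\hat T_1,\hat T_2$ from two fresh samples. Let $\hat M$ be the symmetric part of $\hat T_1\hat T_2^\top$.
3. Keep the eigenvectors of $\hat M$ with eigenvalue above $2\xi$, up to a limit of $1/\xi$ vectors.

Let $E_{i+1}$ be spanned by $E_i$ and the vectors kept. A similar estimator is used in [2] for labels that depend only on the hidden subspace.

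**Candidates and final predictor.** The improper candidates are $m_\Gamma(Ax)$, with $A$ in one of the nets above and $\Gamma$ in a net of $\{0\preceq\Gamma\preceq I\}$.

For the proper candidates, fix a large constant number $N$ of frames $U_1,\dots,U_N$. Their row spaces are orthogonal to each other and to the last subspace. The candidates are $\sigma_W$ with $W=(I-\Gamma)^{1/2}A+\Gamma^{1/2}U_l$.

Return the candidate with the least empirical loss on a fresh sample. Predictions are clipped at a large constant for this comparison.

**Computational complexity.** All subspace dimensions and net sizes are bounded independently of $d$. The work consists of a constant number of tensor averages and eigendecompositions.

## 4 Limitations and perspectives

The lower bounds concern SQ algorithms and do not exclude other efficient algorithms. The test functions come from a compactness argument. They are built into the algorithm for each fixed choice of parameters, and we do not bound the dimension-free constants in its cost. The two bounds for proper learning may differ when $\theta_k>\theta_k^\circ$. The proper lower bound also uses the fixed norm of the weights, so it does not apply to the classes in [18]. Finally, Theorem 2 is asymptotic, and a closed form for the ReLU at each fixed $k$ remains open.

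## A Proof of Theorem 1

**Preliminaries.** The map $\Gamma\mapsto f_\Gamma$ is continuous into $L^2$. The candidates of Section 3 are uniformly continuous in $(A,\Gamma)$, with a modulus independent of $d$. Both facts are clear for Lipschitz $\sigma$. They extend by density, because the argument of $\sigma$ is always standard Gaussian. By (1),
$$|\sqrt{R_k(\Gamma)}-\sqrt{R_k(\Gamma')}|\le\|D_\Gamma-D_{\Gamma'}\|,$$
so $R_k$ and $\mathcal T_k$ are continuous.

When $r=1$, we write $\sigma=\sum_j c_j\mathrm{he}_j$, $\Gamma=t^2$ and $\rho=\sqrt{1-t^2}$. Then
$$V(t^2)=\sum_{j\ge1}c_j^2(1-\rho^{2j})\ge t^2\operatorname{Var}\sigma(Z). \tag{2}$$

### A.1 Finitely many tests suffice

Let $\mathcal P_B$ be the set of laws of $(S,Z,Y)$ with $(S,Z)\sim\gamma_{2r}$ and $\mathbb EY^2\le B$.

**Lemma 1.** *For all $B,\varepsilon>0$ there are $\delta\in(0,1]$ and a finite set $\Psi$ of Lipschitz functions $\mathbb R^{r+1}\to[-1,1]$ such that every $P\in\mathcal P_B$ and every $\Gamma$ satisfy one of the following:*

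*(i) $\big|\mathbb E[\psi(S,Y)\langle H_j(Z),(\Gamma^{1/2}a)^{\otimes j}\rangle]\big|>\delta$ for some $\psi\in\Psi$, $1\le j\le k$ and unit vector $a$;*

*(ii) $\mathbb E[YD_\Gamma]<\|Y-m_\Gamma\|\sqrt{R_k(\Gamma)}+\varepsilon$.*

*Proof.* The pairs $(P,\Gamma)$ form a compact space when $\mathcal P_B$ has the weak topology. For bounded continuous $F$, the map $P\mapsto\mathbb E[YF(S,Z)]$ is continuous by uniform integrability. Since $|\mathbb E[YF]|\le\sqrt B\|F\|$, it is jointly continuous in $P$ and $F\in L^2$. Also, $\mathbb EY^2$ is lower semicontinuous. Hence (ii) defines an open set.

For fixed $(\psi,j,a,\delta)$, condition (i) also defines an open set, again by uniform integrability. It suffices to show that these sets cover the space, and then take a finite subcover.

Suppose that all expectations in (i) vanish, for all bounded Lipschitz $\psi$. Then $\mathbb E[\mathrm{he}_j(b\cdot Z)\mid S,Y]=0$ for $1\le j\le k$ and every unit $b$ in the range of $\Gamma$. With the constants, these functions span the polynomials of degree at most $k$ on that range. Replace the component of $Z$ in $\ker\Gamma$ by an independent copy. This leaves $f_\Gamma$ unchanged and makes $Y$ blind. By (1),
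$$\mathbb E[YD_\Gamma]=\mathbb E\big[(Y-m_\Gamma)\,\mathbb E[D_\Gamma\mid S,Y]\big]\le\|Y-m_\Gamma\|\sqrt{R_k(\Gamma)}.\qquad\square$$

### A.2 Estimating the moment matrices

**Lemma 2.** *In each step of the algorithm, $n=\tilde O(d^{k/2})$ samples give $\mathbb E\|\hat M-TT^\top\|^2=o(1)$.*

*Proof.* We use the following inequality [15, Theorem I]. For independent centered $d_1\times d_2$ matrices $X_i$,
$$\Big(\mathbb E\big\|\textstyle\sum_i X_i\big\|^2\Big)^{1/2}\le\sqrt{cv}+c\,\big(\mathbb E\max_i\|X_i\|^2\big)^{1/2},$$
where $c=O(\log(d_1+d_2))$ and $v=\max\{\|\sum_i\mathbb EX_iX_i^\top\|,\|\sum_i\mathbb EX_i^\top X_i\|\}$.

Let $Q(x)$ be a matrix polynomial of degree at most $k$ with $d$ rows. Suppose $\|\mathbb EQQ^\top\|,\|\mathbb EQ^\top Q\|\le\nu$, so that $\mathbb E\|Q\|_F^2\le d\nu$. Gaussian hypercontractivity gives $\mathbb E\max_{i\le n}\|Q(x_i)\|_F^2\le O(\log n)^k\,d\nu$. For $n\ge d$ and $|\psi|\le1$, the empirical mean of $\psi Q$ therefore has mean squared operator error at most $\Lambda\nu/n$, with $\Lambda=\mathrm{polylog}(nd)$.

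The bound $\mathbb E\langle H_j,T'\rangle^2\le\|T'\|_F^2$ allows $\nu=d^{k-1}$ for $Q=H_j$. It allows $\nu=d\|G\|^2$ for $Q=H_jG^\top$, where $G$ is any fixed $d\times d^{j-1}$ matrix. It also gives $\|T\|_F\le1$. Now write
$$\hat T_1\hat T_2^\top-TT^\top=(\hat T_1-T)\hat T_2^\top+T(\hat T_2-T)^\top,$$
and condition on $\hat T_2$ in the first term. The mean squared norm is $O\big(\frac{\Lambda d}{n}(1+\frac{\Lambda d^{k-1}}n)\big)$. $\square$

### A.3 Proof of (a)

Every candidate has norm at most $\|\sigma\|$. Since $C>1$, there is $B$ such that $\|y\|^2>B$ implies
$$L(h)\le(\|y\|+\|\sigma\|)^2\le C(\|y\|-\|\sigma\|)^2\le C\cdot\mathrm{OPT}$$
for every candidate $h$. We may therefore assume $\|y\|^2\le B$.

By Lemma 2, with probability $1-o(1)$ all estimates satisfy $\|\hat M-TT^\top\|\le\xi$. Since $\operatorname{tr}TT^\top\le1$, at most $1/\xi$ eigenvalues of $\hat M$ then exceed $2\xi$.

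**Some round satisfies (ii).** Let $W$ be optimal. In round $i$, put $\Gamma=WP_{E_i^\perp}W^\top$. Polar decomposition gives
$$W=(I-\Gamma)^{1/2}A+\Gamma^{1/2}U,$$
where the frames $A$ and $U$ have rows in $E_i$ and $E_i^\perp$. Apply Lemma 1 to $(Ax,Ux,y)$.

Suppose (i) holds, and set $u=U^\top\Gamma^{1/2}a=P_{E_i^\perp}W^\top a$. Then $\|u\|\le1$. For the net point nearest to $A$, we have $|\langle T,u^{\otimes j}\rangle|\ge\delta/2$. Hence
$$5\xi\le u^\top TT^\top u\le\xi+u^\top\hat Mu\le3\xi+2\|P_{E_{i+1}}u\|^2 .$$
So $\operatorname{tr}\Gamma$ decreases in this round by at least $\|P_{E_{i+1}}u\|^2\ge\xi$. As $0\le\operatorname{tr}\Gamma\le r$, some round satisfies (ii).

**That round supplies a good candidate.** Put $e=\|y-m_\Gamma(Ax)\|$ and $V=V(\Gamma)$. Then
$$\begin{aligned}\mathrm{OPT}&=e^2-2\mathbb E[yD_\Gamma]+V\ \ge\ e^2-2e\sqrt{\theta_kV}+V-2\varepsilon\\&\ge\max\big\{(1-\theta_k)e^2,\ (1-\sqrt{\theta_k})(e^2+V)\big\}-2\varepsilon .\end{aligned}$$
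The improper predictor $m_\Gamma(Ax)$ has loss $e^2$. The proper predictor built from $U_l$ has loss $e^2+V-2\mathbb E[yD_\Gamma(Ax,U_lx)]$. The functions $D_\Gamma(Ax,U_lx)$ are pairwise orthogonal. By Bessel's inequality, one of these losses is at most $e^2+V+2\sqrt{BV/N}$. Passing to the nets costs at most $\varepsilon$.

**Selection.** Each candidate is a conditional expectation of a variable distributed as $\sigma(S)$. The candidates are thus uniformly square integrable, and clipping at a constant level changes their losses by at most $\varepsilon$. After clipping, $h^2-2hy$ has bounded variance. So $O(1)$ samples estimate all loss differences within $\varepsilon$, with probability $0.99$. Rescaling $\varepsilon$ completes the proof. $\square$

### A.4 Proof of (b)

The next lemma uses the hidden-direction construction of [8, 4] and the counting argument of [10].

**Lemma 3.** *Let $Y$ be $k$-blind with finitely many values, let $g=\mathbb E[Y\mid S]$, and fix $\Gamma$. There is a family of instances with $\mathrm{OPT}\le\|Y-f_\Gamma\|^2$, in which $S$ consists of the first $r$ coordinates of $x$, with the following property. On a random member, with probability $1-o(1)$, the output $h$ of any algorithm as in (b) has infinite loss or satisfies*
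$$L(h)\ge\|Y-g\|^2+\|h-g\|^2-o(1)\|h-g\|.$$

*Proof.* Split off $r$ further blocks $X_1,\dots,X_r$ of $x$, each of dimension $\lfloor d/r\rfloor-1$. For a unit vector $u$, let $Z_u=(u\cdot X_l)_{l\le r}$. Let $q_i(s,z)$, for $i\le N$, be the conditional probabilities of the values of $Y$, and put $\bar q_i(s)=\mathbb E\,q_i(s,Z)$.

Under $P_u$ the label is drawn from $q(S,Z_u)$, and under $P_0$ it is drawn from $\bar q(S)$. The class contains $f_\Gamma(S,Z_u)$, which gives the bound on OPT.

Take $c<\min\{1/2,\delta/(k+1)\}$. A random choice gives $2^{2d^c}$ unit vectors with pairwise inner products at most $d^{c-1/2}$ in absolute value. Put $\beta=d^{(c-1/2)(k+1)}$.

Blindness says that $q_i(s,\cdot)$ has no Hermite component of degree $1,\dots,k$. Also $\mathbb E\,q_i(s,Z)^2\le\bar q_i(s)$. Mehler's formula then shows that the vectors $F_u=dP_u/dP_0-1$ in $L^2(P_0)$ satisfy
$$\|F_u\|^2\le K,\qquad|\langle F_u,F_{u'}\rangle|\le K\beta\quad(u\ne u'), \tag{3}$$
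with $K=N$. The vectors $G_u=\mathbb E_u[y\mid x]-g$ satisfy (3) with $K=\mathbb EY^2$.

Under (3), for any $\psi$, at most $1/\beta$ indices have $|\langle\psi,F_u\rangle|>\sqrt{2K\beta}\,\|\psi\|$. Indeed, if there are $m\ge1$ of them, summing with the right signs gives $2K\beta m^2<mK+m^2K\beta$.

Fix the algorithm's coins and answer each query with its mean $p_0$ under $P_0$. Let $n=d^{(k+1)/2-\delta}$, so that $4N\beta\le1/n$ for large $d$. Apply the counting bound to the centered query. For all but $1/\beta$ indices, its mean $p$ under $P_u$ satisfies
$$|p-p_0|^2\le\frac{p_0(1-p_0)}{2n}\le\frac{p(1-p)+|p-p_0|}{2n}.$$
For those indices, $p_0$ is a valid answer of $\mathrm{VSTAT}(n)$.

Let $h\in L^2$ be the resulting output, and apply the counting bound to $h-g$ and the $G_u$. In total we exclude at most $(2^{d^c}+1)/\beta$ indices, a vanishing fraction. For the others, the claim follows from
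$$L(h)=\|Y-g\|^2+\|h-g\|^2-2\langle h-g,G_u\rangle.\qquad\square$$

To prove (b), choose $\Gamma$ and a blind $Y_0$. Put $\tilde D=\mathbb E[D_\Gamma\mid S,Y_0]$, $R=\|\tilde D\|^2$ and $V=V(\Gamma)$. The label $Y=m_\Gamma+\lambda\tilde D$ is blind, with
$$g=m_\Gamma,\qquad\|Y-g\|^2=\lambda^2R,\qquad\|Y-f_\Gamma\|^2=\lambda^2R-2\lambda R+V.$$
Rounding $Y$ to finitely many values preserves blindness, and changes $Y$ and $g$ arbitrarily little in $L^2$.

*Improper learners.* By (1), we can arrange $C(1-R/V)<1$. Take $\lambda=V/R$. Up to rounding errors, Lemma 3 gives $L(h)\ge V^2/R-o(1)$, while $\mathrm{OPT}\le(1-R/V)V^2/R$.

*Proper learners.* Take $\Gamma=I$, arrange $C(1-\sqrt{R/V})<1$, and let $\lambda=\sqrt{V/R}$. Now $g=\mathbb E\sigma(Z)$, so every proper $h$ has $\|h-g\|^2=V$. Up to rounding errors, $L(h)\ge2V-o(1)$, while $\mathrm{OPT}\le2V(1-\sqrt{R/V})$.

In both cases $L(h)-C\cdot\mathrm{OPT}$ is bounded below by a positive constant. $\square$

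### A.5 Proof of (c)

Rescale so that $\|\sigma'\|^2=\sum_j jc_j^2=1$. For unit vectors $v,w$,
$$\|\sigma_w-\sigma_v\|^2=2\sum_j c_j^2(1-\langle v,w\rangle^j)\le\|w-v\|^2.$$
If $w=\rho v+tu$ for a unit $u\perp v$, dominated convergence gives, as $t\to0$,
$$\|\sigma_w-\sigma_v-t\sigma'(v\cdot x)\,u\cdot x\|^2=\sum_jc_j^2\big(2-2\rho^j+jt^2-2jt^2\rho^{j-1}\big)=o(t^2).$$

Choose $\mu\in(0,1/10]$ with $(1+30\mu)^2\le C$. Choose a bounded $g$ with $\|g\|=1$ and $\|g-\sigma'\|\le\mu/2$. The map $J_va=g(v\cdot x)\,a\cdot x$ is an isometry from $v^\perp$ into $L^2$. For some $t_0\in(0,\mu]$,
$$\|\sigma_w-\sigma_v-J_vP_{v^\perp}w\|\le\mu\|w-v\|\quad\text{whenever }\|w-v\|\le t_0. \tag{4}$$

**Local steps.** Let $w$ be optimal, $s=\sqrt{\mathrm{OPT}}$ and $\Delta=\|w-v\|$. Assume $s\le t_0/12$ and $\Delta\le t_0/3$. Put
$$a=\mathbb E[(y-\sigma_v)\,g(v\cdot x)\,P_{v^\perp}x].$$
Then $J_va$ is the projection of $y-\sigma_v$ onto the range of $J_v$. By (4), both $\|a-P_{v^\perp}w\|$ and $\|y-\sigma_v-J_va\|$ are at most $s+\mu\Delta$.

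Estimate $a$ from $n$ fresh samples, replacing the terms with $\|x\|^2>Kd$ by zero. The bias is at most $\|g\|_\infty(3/K)^{1/4}\|y-\sigma_v\|$. The variance is at most $Kd\|g\|_\infty^2\|y-\sigma_v\|^2/n$. With $K$ constant and $n=O(dM)$, we get $\|\hat a-a\|\le\mu(s+\Delta)$ with probability $1-1/(100M)$. In particular, $\|\hat a\|\le2(s+\Delta)\le t_0$.

Set $v^+=(v+\hat a)/\|v+\hat a\|$, which is the projection of $v+\hat a$ onto the unit ball. Then $\|v^+-v\|\le\|\hat a\|$ and $\|P_{v^\perp}v^+-\hat a\|\le\mu\|\hat a\|$. Using (4) for $v^+$ in the second line,
$$\begin{aligned}\|v^+-w\|&\le\|\hat a-P_{v^\perp}w\|+\Delta^2/2\le2s+\Delta/2,\\ \|y-\sigma_{v^+}\|&\le s+\mu\Delta+\|\hat a-a\|+2\mu\|\hat a\|\le s+6\mu(s+\Delta).\end{aligned}$$
The first line preserves $\Delta\le t_0/3$ and gives $\Delta\le4s+2^{-i}$ after $i$ steps. After $M=O(\log(1/\varepsilon))$ steps, we obtain a proper $h_1$ with $L(h_1)\le C\cdot\mathrm{OPT}+\varepsilon$.

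**Initialization.** Run (a) with an admissible factor $C'<C$ and a constant accuracy $\varepsilon_0$. Its output $h_0$ depends on a single projection $v\cdot x$. If $\mathrm{OPT},\varepsilon_0\le\varepsilon_1$, then (2) gives
$$(1-\langle v,w\rangle^2)\operatorname{Var}\sigma(Z)\le\|h_0-\sigma_w\|^2=O(\varepsilon_1).$$
So one of $\pm v$ is close to $w$. If $\sigma$ is even, $-w$ is also optimal and either sign works. Otherwise the wrong sign has loss bounded away from zero, and the selection step of A.3 rejects it. Thus, for a small constant $\varepsilon_1$, the local steps succeed whenever $\mathrm{OPT}\le\varepsilon_1$.

**Output.** Choose $\zeta>0$ with $(\sqrt{C's^2+\zeta^2}+3\zeta)^2\le Cs^2$ for all $s^2\ge\varepsilon_1$. Estimate $\|h_1-h_0\|$ within $\zeta$, using clipping and $O(1)$ samples. Return $h_1$ if the estimate is at most $2\zeta$, and $h_0$ otherwise.

There is a constant $\varepsilon_2\le\varepsilon_1$ such that $\mathrm{OPT},\varepsilon_0,\varepsilon\le\varepsilon_2$ forces $\|h_1-h_0\|\le\zeta$. We may assume $\varepsilon\le\varepsilon_2$, and we take $\varepsilon_0=\min\{\zeta^2,\varepsilon_2,(C-C')\varepsilon_2\}$.

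- If $\mathrm{OPT}\le\varepsilon_2$, we return $h_1$, which meets the guarantee.
- If $\varepsilon_2<\mathrm{OPT}\le\varepsilon_1$, both predictors meet it.
- If $\mathrm{OPT}>\varepsilon_1$, the output is within $3\zeta$ of $h_0$ and meets it by the choice of $\zeta$. $\square$

## B Proof of Theorem 2

We first turn moment matching into a gap in the Fourier spectrum. We then bound every upper tail average of the transported label. A single periodic label attains all these bounds asymptotically.

### B.1 The critical frequency

Connections between weighted polynomials and band-limited functions are classical [11]. Part (ii) below is a form of the Mhaskar–Saff inequality [14]. We write $\hat\nu(\omega)=\int e^{i\omega z}d\nu(z)$.

**Lemma 4.** *For each $\delta\in(0,1)$ there is $c>0$ such that the following hold for large $k$.*

*(i) If a probability measure $\nu$ has the same first $k$ moments as $\gamma_1$, then $|\hat\nu(\omega)-\hat\gamma_1(\omega)|\le e^{-ck}$ for $|\omega|\le(1-\delta)\sqrt{2k}$.*

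*(ii) If $\deg p\le k$, then $|\mathbb E[p(Z)e^{i\omega Z}]|\le e^{-c\omega^2}\,\mathbb E|p(Z)|$ for $|\omega|\ge(1+\delta)\sqrt{2k}$.*

*Proof.* (i) Let $n=\lfloor k/2\rfloor-1$. Truncate the Hermite series of $e^{isz}$ to
$$p_s=\sum_{j\le n}a_j(s)\,\mathrm{he}_j,\qquad a_j(s)=e^{-s^2/2}(is)^j/\sqrt{j!}.$$
We have $p_0=1$, and the three-term recurrence gives
$$\partial_s(e^{-isz}p_s)=i\sqrt{n+1}\,e^{-isz}\,(a_{n+1}\mathrm{he}_n-a_n\mathrm{he}_{n+1}).$$
Since $2n+2\le k$, the right side has squared $L^2(\nu)$ norm $(n+1)(|a_n|^2+|a_{n+1}|^2)$.

The numbers $|a_j(s)|^2$ are Poisson probabilities with mean $s^2$. This norm is therefore $e^{-\Omega(k)}$, uniformly for $s^2\le(1-\delta)^2k/2$. Integrating in $s$ gives $\|p_s-e^{isz}\|_{L^2(\nu)}=e^{-\Omega(k)}$. Hence $\hat\nu(2s)$ is exponentially close to $\int p_s^2\,d\nu$. The same holds for $\gamma_1$, and the two integrals of $p_s^2$ agree.

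(ii) Assume $\mathbb E|p(Z)|=1$. The expectation equals $P(\omega)e^{-\omega^2/2}$ for a polynomial $P$ of degree at most $k$, and its modulus is at most one on $\mathbb R$. The entire function
$$\zeta\mapsto\zeta^k\,P\big(\sqrt{k/2}\,(\zeta+\zeta^{-1})\big)\,e^{-k(1+\zeta^2)/2}$$
thus has modulus at most one on the unit circle, and hence in the disc. At $\zeta=\pm e^{-s}$, this gives
$$|P(\omega)|e^{-\omega^2/2}\le\exp\Big[-\frac{\omega^2}2\Big(\tanh s-\frac s{\cosh^2s}\Big)\Big],\qquad\omega=\pm\sqrt{2k}\cosh s.$$
The expression in parentheses is positive and increasing for $s>0$. $\square$

### B.2 An extremal inequality

Let $\mathsf b$ be the $1$-periodic function with $\mathsf b(u)=\frac1{24}-\frac12(u-\frac12)^2$ on $[0,1]$. It is even, has mean zero and satisfies $\int_0^1\mathsf b^2=1/720$. For an interval $I\subset[0,1]$, the function $\mathsf b_I(x)=\int_I\mathsf b(x-u)\,du$ has mean zero, and
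$$\mathsf b_I''=\mathbf 1_{I+\mathbb Z}-|I|,\qquad \mathsf b_I(0)=\int_I\mathsf b. \tag{5}$$
The following is a case of Hörmander's inequality [13]. We include its short proof.

**Lemma 5.** *Let $G$ be a real function of period $N\ell$ with Lipschitz derivative. Suppose its Fourier coefficients of order $|l|<N$ vanish, and $-\alpha M\le G''\le(1-\alpha)M$ with $\alpha\in(0,1)$ and $M>0$. Then*
$$G\le M\ell^2\alpha(1-\alpha^2)/24.$$

*Proof.* Rescale so that $M=\ell=1$. Let $H=\mathsf b_I$, where $I$ has length $\alpha$ and center $1/2$. Then $H'(0)=0$ and $H(0)=\alpha(1-\alpha^2)/24$.

Suppose $\max G>H(0)$, and translate $G$ so that its maximum is at zero. Put $F=H-\lambda G$ with $\lambda=H(0)/G(0)\in(0,1)$. Then $F''>0$ on $I+\mathbb Z$ and $F''<0$ elsewhere. So $F'$ has at most $2N$ zeros per period.

The function $F$ is orthogonal to all trigonometric polynomials of degree below $N$. It must change sign at least $2N$ times, since otherwise one of them would share its sign pattern. It has a further zero at the origin, where it has a strict local maximum. Rolle's theorem gives at least $2N+1$ zeros of $F'$, a contradiction. $\square$

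### B.3 Upper bound

Fix $\beta\in\mathbb R$. Let $Z\sim\gamma_1$, and suppose its conditional laws given $Y$ match $k$ Gaussian moments. Put
$$X=\mathbb E[(Z-\beta)_+\mid Y]-\mathbb E(Z-\beta)_+ .$$
Then $\mathbb EX=0$ and $|X|\le2$. We claim that, uniformly in $\beta$ and $Y$,
$$\mathbb EX^2\le(1+o(1))\frac{\pi^3}{360k^2}. \tag{6}$$

Let $Q$ be the nonincreasing quantile function of $X$. For $\alpha\in(0,1)$, let $\mathcal A$ be an event of probability $\alpha$ on which $X$ takes its largest values, with ties broken independently. Put $q(z)=\mathbb P(\mathcal A\mid Z=z)$ and
$$G(x)=\int(z-x)_+\,(q(z)-\alpha)\,\varphi(z)\,dz .$$
The law $\nu$ of $Z$ given $\mathcal A$ matches $k$ Gaussian moments. Consequently,
$$G(\beta)=\int_0^\alpha Q,\qquad G''=(q-\alpha)\varphi,\qquad|G(x)|\le\mathbb E(Z-|x|)_+\le\varphi(x).$$
Moreover, $\int G=0$ and $\hat G(\omega)=-\alpha(\hat\nu(\omega)-\hat\gamma_1(\omega))/\omega^2$.

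Fix $\delta\in(0,1)$, and define
$$\tilde G(x)=\sum_{l\in\mathbb Z}G(x+lk),\qquad N=\Big\lfloor\frac{(1-\delta)k\sqrt{2k}}{2\pi}\Big\rfloor,\qquad\ell=k/N.$$
By Lemma 4(i), deleting the Fourier coefficients of order $|l|<N$ changes $\tilde G$ and $\tilde G''$ uniformly by $e^{-\Omega(k)}$. Also, $\sum_l\varphi(x+lk)\le\varphi(0)+e^{-\Omega(k)}$. The resulting function therefore has second derivative in
$$[-\alpha\varphi(0)-\epsilon,\ (1-\alpha)\varphi(0)+\epsilon],\qquad\epsilon=e^{-\Omega(k)}.$$
Apply Lemma 5 with $M=\varphi(0)+2\epsilon$ and with $(\alpha\varphi(0)+\epsilon)/M$ in place of $\alpha$.

If $|\beta|\le k/2$, then $G(\beta)$ is exponentially close to $\tilde G(\beta)$. Otherwise $G(\beta)$ is itself exponentially small. In both cases, uniformly in $\alpha$,
$$\int_0^\alpha Q\le\varphi(0)\ell^2\,\frac{\alpha(1-\alpha^2)}{24}+\epsilon',\qquad\epsilon'=e^{-\Omega(k)}. \tag{7}$$

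The main term is $\int_0^\alpha Q^*$, where $Q^*(u)=\varphi(0)\ell^2(1-3u^2)/24$. Both $Q$ and $Q^*$ have integral zero. Integration by parts gives
$$\int_0^1Q\,(Q-Q^*)=\int_0^1\Big(\int_0^\alpha(Q-Q^*)\Big)\,(-dQ(\alpha))\le4\epsilon'.$$
Using $2QQ^*\le Q^2+(Q^*)^2$, we obtain
$$\mathbb EX^2\le\int_0^1(Q^*)^2+8\epsilon'=\frac{\varphi(0)^2\ell^4}{720}+8\epsilon' .$$
Since $\ell^4\sim4\pi^4(1-\delta)^{-4}k^{-2}$ and $\delta$ is arbitrary, (6) follows.

Now let $Y$ be $k$-blind and $\Gamma=t^2>0$. Conditionally on $S$, we have $\mathbb E[D_\Gamma\mid S,Y]=atX$ with $\beta=-\rho S/t$. Combining (1), (2) and (6) gives the required upper bound on $\theta_k$.

### B.4 Lower bound

Fix $\delta\in(0,1)$ and an integer $N$. Put $\omega=(1+\delta)\sqrt{2k}$ and $\ell=2\pi/\omega$. Divide $[0,1)$ into equal intervals $I_1,\dots,I_N$, and let $q_j(z)=\mathbf 1\{z/\ell\in I_j+\mathbb Z\}$.

**Making the label exactly blind.** Expand $q_j$ in its Fourier series. For $\deg p\le k$, Lemma 4(ii) gives
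$$|\mathbb E[(q_j(Z)-1/N)\,p(Z)]|\le\sum_{l\ne0}|\mathbb E[p(Z)e^{il\omega Z}]|\le\epsilon\,\mathbb E|p(Z)|,\qquad\epsilon=e^{-\Omega(k)}.$$
By the Hahn–Banach theorem, there is $e_j$ with $\|e_j\|_\infty\le\epsilon$ such that $q_j-1/N-e_j$ is orthogonal to all these polynomials. Then $\sum_je_j$ is orthogonal to them too. Subtracting the average of the $e_j$, we may assume $\sum_je_j=0$ and $\|e_j\|_\infty\le2\epsilon$.

The probabilities
$$\mathbb P(Y=j\mid S,Z)=\frac{q_j(Z)-e_j(Z)+2\epsilon}{1+2N\epsilon}$$
define a $k$-blind label that is uniform on $\{1,\dots,N\}$. They differ from $q_j(Z)$ by $O(N\epsilon)$.

**The variance it retains.** Integrate by parts twice, using (5):
$$\mathbb E[Z_+(q_j(Z)-1/N)]=\ell^2\varphi(0)\int_{I_j}\mathsf b+\ell^2\int_0^\infty(z\varphi(z))''\,\mathsf b_{I_j}(z/\ell)\,dz .$$
The last integral tends to zero by the Riemann–Lebesgue lemma, because $\mathsf b_{I_j}$ is bounded, periodic and centered. Hence
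$$\operatorname{Var}\,\mathbb E[Z_+\mid Y]=\ell^4\varphi(0)^2\Big[\frac1N\sum_j\Big(N\int_{I_j}\mathsf b\Big)^2+o(1)\Big].$$
The average in brackets tends to $\int_0^1\mathsf b^2=1/720$ as $N\to\infty$. Let $k\to\infty$, then $N\to\infty$ and $\delta\to0$. This gives $\liminf_k k^2R_k(1)\ge a^2\pi^3/360$. Since $\theta_k^\circ\le\theta_k$, Theorem 2 follows. $\square$

## C Proofs of the propositions

### C.1 Proof of Proposition 1

**From a label to a coupling.** If $Y$ is blind, then $\mathbb E[Z^2-1\mid Y]=0$. Weight the law of $(Z^2,Y)$ once by $(Z^2-1)_+$ and once by $(1-Z^2)_+$. The two resulting measures have the same $Y$-marginal. Gluing them along it gives a measure $\varpi$ on triples $(a,b,y)$, whose first two marginals are $\mu^+$ and $\mu^-$. Minimizing pointwise in $y$,
$$\mathbb E(Y-\sigma(Z))^2=\int\Big[\frac{(y-\tau(a))^2}{a-1}+\frac{(y-\tau(b))^2}{1-b}\Big]d\varpi\ge\int c(a,b)\,d\varpi,$$
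where $c(a,b)=(\tau(a)-\tau(b))^2/(a-b)$.

**From a coupling to a label.** Given $\pi$, draw $(a,b)$ from the probability measure $\big(\frac1{a-1}+\frac1{1-b}\big)\pi$. Set $Z^2=a$ with probability $(1-b)/(a-b)$, and $Z^2=b$ otherwise. Give $Z$ a uniform sign, and draw $S$ independently.

Then $Z\sim\gamma_1$, and its first three moments given $(a,b)$ are $0,1,0$. The label $\mathbb E[\sigma(Z)\mid a,b]$ is thus $3$-blind, and its cost is $\int c\,d\pi$.

**The optimal coupling.** Let $s=(\tau(a)-\tau(b))/(a-b)$. Under strict convexity or strict concavity,
$$\partial_b\partial_ac=\frac{2(\tau'(a)-s)(s-\tau'(b))}{a-b}>0 .$$
For a continuous nonnegative cost with finite optimal value, an optimal coupling exists and is concentrated on a cyclically monotone set [16, Theorems 4.1 and 5.10]. Here it must therefore be the decreasing coupling.

We have $\mu^+((a,\infty))=2\sqrt a\,\varphi(\sqrt a)$ and $\mu^-((0,b))=2\sqrt b\,\varphi(\sqrt b)$. So $a$ is paired with $b$ exactly when $ae^{-a}=be^{-b}$. Conditioning on the pair is then the same as conditioning on $Z^2e^{-Z^2}$.

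**Quartic links.** Let $\sigma$ have leading coefficient $\lambda$. For a $3$-blind $Y$,
$$\mathbb E[D_{t^2}\mid S,Y]=\lambda t^4\big(\mathbb E[Z^4\mid S,Y]-3\big).$$
Hence $R_3(t^2)=t^8R_3(1)$. By (2), the ratio $R_3/V$ is largest at $t=1$. $\square$

### C.2 Proof of Proposition 2

If $k<k^\star$, then $\sigma(Z)$ is itself $k$-blind, so $\theta_k=1$.

Suppose $k\ge k^\star$. Then $\mathbb E[\psi(\sigma(Z))\,\mathrm{he}_{k^\star}(Z)]\ne0$ for some bounded Lipschitz $\psi$. This expectation vanishes when $\sigma(Z)$ is replaced by a blind $Y$. Cauchy–Schwarz gives $\mathcal T_k(1)>0$. By continuity, $\mathcal T_k/V$ is bounded away from zero for $t\ge t_1$, for some $t_1<1$.

A square-integrable blind label is orthogonal to every function $a(S)Z$ with $a\in L^2(\gamma_1)$. Projecting $f_{t^2}$ onto these functions gives
$$\mathcal T_k(t^2)\ge t^2\sum_{j\ge1}jc_j^2\rho^{2j-2},\qquad\text{while}\qquad V(t^2)\le t^2\sum_{j\ge1}jc_j^2 .$$
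So $\mathcal T_k/V$ is also bounded away from zero for $0<t\le t_1$, and $\theta_k<1$. $\square$
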